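# SURVIVAL IN BANDITS WITH ARBITRARY TYPES AND COSTLY SWITCHING

Claude

*Autonomous unpublished manuscript*

This paper concerns discounted bandit problems with finitely or countably many independent arms. Banks and Sundaram (1992) showed that if each arm has finitely many types and switching is free, an optimally selected arm remains optimal forever with positive probability. We prove this for arbitrary priors. For rewards in $[0,1]$, we find the least possible survival probability as an explicit function of the discount factor $\delta$ and the prior mean and variance of the arm's expected reward. We then charge a constant cost for each switch. The same lower bound holds for every optimally entered arm, whatever the cost and the number of arms, if and only if $\delta\le1/\sqrt2$. For $\delta>(2+\sqrt2)/4$, such an arm may be abandoned with certainty. Finally, we show that the set of types under which an arm survives is governed by a connectedness property of their likelihoods.

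KEYWORDS: Bandits, Gittins index, survival, switching costs, incomplete learning.

## 1. INTRODUCTION AND SUMMARY

THIS PAPER ASKS HOW LIKELY it is that a Bayesian decision-maker who has optimally chosen one of several uncertain alternatives will never leave it. The central result of Banks and Sundaram (1992, Theorem 5.1), hereafter BS, is that an optimal arm of a discounted bandit "survives," or remains optimal forever, with positive probability under at least one of its possible reward distributions, or *types*. Their theorem assumes finitely many types and free switching, and they pose the removal of each assumption as an open question. It gives no estimate of the probability, and does not say which types survive. We take up all four points.

Section 4 deals with switching costs, under which no index rule is optimal in general (Banks and Sundaram (1994)). We attach to each arm a reservation level that depends only on the other arms. An arm in use is retained while its Gittins index exceeds this level. If $\delta\le1/\sqrt2$, no arm is entered with an index below it (Theorem 4.1). The constant $1/\sqrt2$ cannot be increased (Example 4.1).

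Section 5 contains the main result, Theorem 5.1. It applies to every optimal arm when switching is free, and to every optimally entered arm when $\delta\le1/\sqrt2$. For an arbitrary prior, such an arm survives with positive probability. If its rewards lie in $[0,1]$, and its expected reward has prior mean $m$ and variance $v>0$, it is the *only* optimal arm at all later dates with probability at least

$$\frac{(1-\delta)v}{(1-m)(1-\delta+\delta m)-\delta v}.$$

This bound is attained for all admissible $m$, $v$, and $\delta$. With switching costs it fails for every $\delta>1/\sqrt2$ (Example 5.1), and for $\delta>(2+\sqrt2)/4$ the survival probability can be zero (Example 5.2).

Section 6 asks which types survive. Call a type good if its mean exceeds the reservation level. For finitely many types with a common support, the survivors form a union of components of an explicit graph on the good types. When likelihood ratios are bounded, every nonempty union occurs (Theorem 6.1). For regular families whose good types form a connected set, all good types survive (Theorem 6.2).

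The closest earlier work is as follows. Brezzi and Lai (2000) extend the incomplete learning theorem of Rothschild (1974) to general priors, and Rosenberg, Solan, and Vieille (2009) bound total experimentation. Fudenberg, Lanzani, and Strack (2021) study which actions can be limits of Bayesian play. These results concern where play eventually settles, rather than uninterrupted use of the current arm. The stay-on-a-winner theorems of Berry (1972) and Yu (2011) treat two arms from one-parameter families, one period at a time. For a myopic agent with two arms and rewards in $[0,1]$, Banihashem et al. (2023, Theorem 6.1, credited there to Sellke) bound the survival probability below by the difference of the prior means. They allow correlated arms, but their bound vanishes at a tie, as with identical arms. Ours covers ties and forward-looking agents. The use of optional stopping is common to their argument, that of BS, and ours.

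With switching costs, Bergemann and Välimäki (2001) recover an index rule for infinitely many identical arms. Asawa and Teneketzis (1996) state that decisions need be made only at stopping times attaining an appropriate index. Read as saying that an entered arm is kept until such a time, this would give survival for every $\delta$. Example 5.2 shows that it cannot hold in that form for random rewards, and we do not use it.

Section 2 describes the model, and Section 3 the index. Sections 4–6 give the results, and Section 7 lists what remains open. The longer proofs are in the Appendices.

## 2. THE FRAMEWORK

There are at least two and at most countably many arms. A *type* $\theta$ is a probability distribution on $\mathbb R$ with a finite mean $\mu(\theta)$. The type of each arm is drawn from an arbitrary prior. Given its type, the successive rewards $X_1,X_2,\ldots$ of the arm are independent with that distribution. Different arms are independent. Writing $\mu^i$ for the mean of the type of arm $i$, we assume only that

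$$\sup_i E|\mu^i|=R^*<\infty. \tag{2.1}$$

At each date $t=0,1,\ldots$, a *strategy* $\sigma$ selects an arm $i_t$ as a measurable function of past observations. The arm $i_{t-1}$ is the *incumbent*; at date 0 there is none. Selecting an arm other than the incumbent is an *entry*, and costs $c\ge0$. For $\delta\in[0,1)$, the payoff is

$$W(\sigma)=E\sum_{t\ge0}\delta^t\big(\mu^{i_t}-c\,1\{i_t\ne i_{t-1}\}\big).$$

Whether arm $i$ has been selected by date $t$ is independent of $\mu^i$. Hence $E|\mu^{i_t}|\le(t+1)R^*$, and the series converges absolutely. We use the conventions $\delta^0=1$ and $\delta^\infty=0$.

A *position* consists of the current beliefs and the incumbent, if any. Condition (2.1) holds almost surely at every position reached, with a different constant. Following BS, an arm is an *optimal selection* at a position if the supremum of $W$ is unchanged when strategies are required to begin with that arm. By the principle of optimality, an optimal strategy almost surely makes only optimal selections.

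The model of BS is the case of finitely many types, uniformly bounded means, and $c=0$. They call a bandit *stationary* if it has infinitely many arms with a common prior.

## 3. THE ALLOCATION INDEX

Fix an arm and suppress its label. Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, $m_n=E[\mu\mid\mathcal F_n]$, and $m=m_0$. For real $\lambda$, define

$$q(\lambda)=\sup_{\tau\ge1}E\sum_{n<\tau}\delta^n(\mu-\lambda),$$

where $\tau$ ranges over stopping times, possibly infinite. Let $q_n(\lambda)$ be the same quantity computed from the posterior after $n$ plays. The recursion of optimal stopping (Neveu (1975, Ch. VI)) reads

$$q_n(\lambda)=m_n-\lambda+\delta E[q_{n+1}(\lambda)^+\mid\mathcal F_n]. \tag{3.1}$$

Directly from the definition, for $\lambda<\lambda'$,

$$\lambda'-\lambda\le q(\lambda)-q(\lambda')\le\frac{\lambda'-\lambda}{1-\delta}, \tag{3.2}$$

$$\frac{m_n-\lambda}{1-\delta}\le q_n(\lambda)\le m_n-\lambda+\frac{\delta}{1-\delta}E[(\mu-\lambda)^+\mid\mathcal F_n]. \tag{3.3}$$

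The upper bound in (3.3) is an equality if one play reveals the type.

The *index* $\gamma_n$ is the unique zero of $q_n$, and we write $\gamma=\gamma_0$. This is the index of Gittins and Jones (1974), expressed per period; BS work with $\gamma/(1-\delta)$. By (3.3), $\gamma_n\ge m_n$, and at each position the indices of the arms are bounded above. Put

$$\tau(\lambda)=\inf\{n\ge1:\gamma_n\le\lambda\}.$$

Call $(D_n)_{n\ge0}$ a sequence of *weights* for the arm if each $D_n$ lies in $[0,1]$ and is determined by $X_1,\ldots,X_n$ together with the complete reward sequences of the other arms. The next lemma is a version of a standard tool in proofs of the index theorem (Varaiya, Walrand, and Buyukkoc (1985), Weber (1992)). It is proved in Appendix I.

LEMMA 3.1: *Let $(D_n)$ be weights, $L=E\sum_n\delta^nD_n(\mu-\lambda)$, and $\tau=\tau(\lambda)$.*

(i) *If $D_n$ is nonincreasing, then $L\le E[D_0]\,q(\lambda)$.*

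(ii) *If $D_n$ is nondecreasing for $n<\tau$ and zero for $n\ge\tau$, then $L\ge E[D_0]\,q(\lambda)$. Equality holds for $D_n=1\{n<\tau\}$.*

(iii) *If $D_n$ is zero for $n<\tau$ and nonincreasing for $n\ge\tau$, then $L\le0$.*

## 4. ENTRY AND RETENTION

Fix a position and an arm $i$, and let $\gamma^*=\sup_{j\ne i}\gamma^j$. Define

$$\Psi(\lambda)=\sup\sum_{r=1}^k\delta^{r-1}\big(q^{j_r}(\lambda)-c\big), \tag{4.1}$$

where the supremum is over all $k\ge0$ and all lists $j_1,\ldots,j_k$ of distinct arms other than $i$. By (3.2) and (3.3), $\Psi$ is finite, continuous, and nonincreasing. It tends to infinity as $\lambda\to-\infty$, and vanishes for $\lambda\ge\gamma^*-(1-\delta)c$. The *reservation level* of arm $i$ is

$$\xi^i=\min\{\lambda:\Psi(\lambda)\le c\}+(1-\delta)c. \tag{4.2}$$

Thus $\xi^i\le\gamma^*$, with equality when $c=0$. Since $\xi^i$ depends only on the other arms, it does not move while arm $i$ is played.

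THEOREM 4.1: (i) *Suppose that $i$ is the incumbent, or that $c=0$. Then $i$ is an optimal selection if $\gamma^i\ge\xi^i$, and the only one if $\gamma^i>\xi^i$.*

(ii) *Suppose that $i$ is not the incumbent and $\delta\le1/\sqrt2$, or that $c=0$. If $i$ is an optimal selection, then $\gamma^i\ge\xi^i$.*

For $c=0$ this is the index theorem. The proof, in Appendix II, proceeds by rearranging plays. For part (ii), a strategy that enters an arm with a low index is compared with one that first visits each of the $k$ arms that contribute positively to (4.1). The second strategy may have to pay to return to each of them. These returns fall on distinct dates and are discounted, and the rearrangement is profitable whenever

$$\delta^{k+1}\Big(1+\sum_{r=0}^{k-1}\delta^r\Big)\le1. \tag{4.3}$$

The binding case is $k=1$.

Two further cases need no restriction on $\delta$.

COROLLARY 4.1: *For any $c$ and $\delta$, an arm $i$ entered by an optimal strategy almost surely satisfies $\gamma^i\ge\xi^i$ if* (a) *there are two arms and the other is the incumbent, or* (b) *all arms have the same prior and $i$ has not been played before.*

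PROOF: By Theorem 4.1(i), an incumbent is dropped only if its index is at most the supremum of the other indices. In case (a) this gives $\gamma^i\ge\gamma^*$. In case (b) it shows, by induction on the date, that no idle arm has an index above the common initial one. So again $\gamma^i\ge\gamma^*\ge\xi^i$. *Q.E.D.*

*Example 4.1:* Let $c=1$, and take two arms and no incumbent. (Nothing changes if the incumbent is a third arm with a known and sufficiently low reward.) Each arm pays a constant reward, revealed by its first play. Describe a type by its present value $Z=\mu/(1-\delta)$. Arm 1 has finitely many types, with $Z_1\ge-1$ and $EZ_1=1$. Arm 2 has $Z_2=H/\varepsilon$ with probability $\varepsilon$ and $Z_2=0$ otherwise. Here $H>2$, and $\varepsilon>0$ is chosen small after all other parameters have been fixed.

Replaying a known incumbent leaves the position unchanged, so it is optimal only if keeping that arm forever is optimal. With both types known and $i$ the incumbent, the value is $\max\{Z_i,Z_j-1\}$.

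Apart from the initial cost, starting with arm 2 is worth $H$. Indeed, its high type is kept, while at $Z_2=0$ a move to arm 1 is worth $-1+(1-\delta)EZ_1+\delta E\max\{Z_1,-1\}=0$. After a start with arm 1, a move to arm 2 is worth $H-1+\delta(1-\varepsilon)(Z_1-1)^+$. Consequently arm 1 is the only optimal first selection if

$$1-\delta+\delta E\max\{Z_1,\ H-1+\delta(Z_1-1)^+\}>H. \tag{4.4}$$

It is then dropped after one play if $\mu^1<H-1-\delta$, and kept forever if $\mu^1>H-1-\delta$.

Now let $\delta>1/\sqrt2$. We can choose $H$ and $a$ with

$$2+2\delta<H<\frac1{1-\delta},\qquad 1+\delta<(1-\delta)a<H-1-\delta.$$

Let $Z_1$ take the values $a$ and $2/\eta-a-2$ with probability $\eta$ each, and the value $-1$ otherwise. As $\eta\to0$, the left side of (4.4) tends to $1+\delta H>H$, and the equality case of (3.3) gives $\gamma^1\to1+\delta$. For small $\eta$, then, arm 1 is entered and only its highest type is kept. The middle type is dropped although its index exceeds the index at entry. In view of part (i) of Theorem 4.1, part (ii) fails for every $\delta>1/\sqrt2$.

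## 5. THE PROBABILITY OF SURVIVAL

Fix a position and an arm $i$, and count plays from that position. The arm *survives* if, for every $n\ge1$, it is an optimal selection after $n$ consecutive plays. It *survives strictly* if it is the only optimal selection at all these dates, so that no rule for breaking ties can discard it. Unless a type is specified, probabilities refer to the current belief, which we call the prior.

THEOREM 5.1: *Let $i$ be an optimal selection. Suppose that $c=0$, or that $\delta\le1/\sqrt2$ and $i$ is not the incumbent. Then, whatever the priors:*

(i) *Arm $i$ survives with positive probability.*

(ii) *If $\delta>0$ and $\mu^i$ is not almost surely constant, it survives strictly with positive probability.*

(iii) *If its rewards lie in $[0,1]$, and $\mu^i$ has mean $m$ and variance $v>0$, it survives strictly with probability at least*

$$s(m,v,\delta)=\frac{(1-\delta)v}{(1-m)(1-\delta+\delta m)-\delta v}\ \ge\ (1-\delta)v. \tag{5.1}$$

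*The same conclusions hold for all $c$ and $\delta$ whenever $\gamma^i\ge\xi^i$, and so in the cases of Corollary 4.1.*

Part (i) implies that the types under which the arm survives with positive probability have positive prior mass. It therefore contains the theorem of BS.

The proof is in Appendix III. Theorem 4.1 reduces the problem to a single arm, since the arm survives strictly on the event

$$A=\{\gamma_n>\gamma\text{ for all }n\ge1\}.$$

Optional stopping then gives

$$\delta\,E[(\mu-\gamma)1_A]\ge(1-\delta)(\gamma-m). \tag{5.2}$$

In words, the excess of the index over the mean must be earned on paths along which the arm is never given up. For rewards in $[0,1]$, the information in the first reward forces

$$\gamma\ge z:=m+\frac{\delta v}{1-\delta+\delta m}, \tag{5.3}$$

and these two inequalities lead to (5.1).

*Example 5.1:* The bound (5.1) is exact. Fix $m$ and $0<v\le m(1-m)$. Consider an arm paying a constant reward of $0$, $y$, or $1$, where $0<y<1$. It has mean $m$ and variance $v$ exactly when the masses at $1$ and $y$ are

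$$t(y)=\frac{v+m^2-my}{1-y}\qquad\text{and}\qquad\frac{m-t(y)}y.$$

Take $y=z$. Then $t(z)=s:=s(m,v,\delta)$, and the masses are admissible because $s\le m\le z<1$. By the equality case of (3.3), $q(z)=m-z+\delta s(1-z)/(1-\delta)=0$, so $\gamma=z$. In the stationary bandit with this prior and $c=0$, the first arm survives strictly with probability exactly $s$.

Nor can the bound be improved for ordinary survival. If $v=m(1-m)$, the middle type has no mass. Otherwise take $y$ slightly below $z$. Then $\gamma>y$ by (5.3), and the arm survives with probability $t(y)$, which is arbitrarily close to $s$.

The restriction on $\delta$ is exact as well. Rescale Example 4.1 so that arm 1 pays $0$, $y$, or $1$. There $y>\gamma\ge z$, and $t$ is strictly decreasing because $v<m(1-m)$. The arm therefore survives with probability $t(y)<s$. *Thus (5.1) holds for all optimal entries, in all bandits with switching costs, if and only if $\delta\le1/\sqrt2$.*

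*Example 5.2:* With more patience, survival can be impossible. In the setting of Example 4.1, let $Z_1=-1$ with probability $r$ and $Z_1=(1+r)/(1-r)$ otherwise. Both types are dropped after one play, and (4.4) holds, provided that

$$\frac{2(1-\delta)^2r}{1-r}<(1-\delta)(H-2)<2\delta^2r-1. \tag{5.4}$$

For $\delta>1/2$ and $r=2-1/\delta$, such an $H$ exists when $2(2\delta-1)^2>1$, that is, when $\delta>(2+\sqrt2)/4$. Every optimal strategy then enters arm 1 and leaves it at once, having learned whether it will be worth returning to.

If the untried arm 1 is instead the incumbent, the term $-1$ disappears from the right side of (5.4). The inequalities can then be met, with small $r$, for any $\delta>1/2$. This is why Theorem 5.1 is stated for entries when $c>0$.

BS deduce from their theorem that a stationary bandit uses finitely many arms on average. We obtain an explicit bound that does not require stationarity.

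COROLLARY 5.1: *Suppose that $c=0$, or that $\delta\le1/\sqrt2$, or that all arms have the same prior. Let rewards lie in $[0,1]$, and let $\mu^i$ have mean $m^i$ and variance $v^i>0$. Under every optimal strategy,*

$$\sum_i s(m^i,v^i,\delta)\,P(\text{arm }i\text{ is ever played})\le1.$$

*In particular, if $v^i\ge v>0$ for all $i$, the expected number of arms played is at most $1/((1-\delta)v)$.*

PROOF: The event $B_i$ that arm $i$ is ever played depends only on the other arms. It is therefore independent of the event $A_i$ that the index of arm $i$ always exceeds its initial value. Appendix III shows that $P(A_i)\ge s(m^i,v^i,\delta)$. By Theorem 4.1 and Corollary 4.1, on $A_i\cap B_i$ arm $i$ is almost surely played forever. These events are thus disjoint up to null sets. *Q.E.D.*

## 6. THE TYPES THAT SURVIVE

Fix an arm and a level $\xi\le\gamma$. Let $P_\theta$ denote probability when the true type is $\theta$, and put

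$$U(\theta)=P_\theta(\gamma_n\ge\xi\text{ for all }n).$$

When $\xi$ is the reservation level, $U(\theta)$ is the survival probability of type $\theta$ if $c=0$, and a lower bound for it if $c>0$. Call a type *good* if $\mu(\theta)>\xi$, and *bad* if $\mu(\theta)<\xi$.

The mean $\mu$ is the limit of the average rewards. By martingale convergence, the upper bound in (3.3) for $q_n(\xi)$ therefore tends to $\mu-\xi$ on $\{\mu<\xi\}$. Hence $U=0$ for almost every bad type. BS show that a good type, even the best, may also have $U=0$. We describe when this can happen. Both theorems of this section are proved in Appendix IV.

Suppose first that there are finitely many types, each with positive prior mass and none with mean exactly $\xi$. Suppose also that their densities $f_k$ with respect to some common measure are strictly positive. Call two good types $k$ and $l$ *separated* if there are $\alpha\in[0,1]$ and a probability vector $(w_j)$ on the bad types such that

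$$f_k^\alpha f_l^{1-\alpha}\le\prod_{j\text{ bad}}f_j^{w_j}\quad\text{almost everywhere}. \tag{6.1}$$

Form a graph on the good types by joining every pair that is not separated. Given $\xi$, the graph depends neither on the prior nor on $\delta$.

THEOREM 6.1: (i) *The set $\{k:U(k)>0\}$ is a nonempty union of connected components of this graph.*

(ii) *If the likelihood ratios $f_k/f_l$ are bounded, every nonempty union of components is the set $\{k:U(k)>0\}$ for some prior with full support and $\gamma\ge\xi$.*

With bounded likelihood ratios, then, all good types survive under all such priors if and only if the graph is connected.

*Example 6.1:* On the rewards $\{0,1,2\}$, let $f_1=(.01,.01,.98)$, $f_2=(.01,.98,.01)$, and $f_3=(.8,.1,.1)$. The means are $1.97$, $1$, and $.3$, and $\sqrt{f_1f_2}\le f_3$. For any $\xi\in(.3,1)$ there is thus a prior with $U(1)=0<U(2)$. Unlike in the example of BS, all types here have the same support.

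Under the monotone likelihood ratio property, BS show that the best type survives with positive probability. With a common support, more is true.

COROLLARY 6.1: *In the setting of Theorem 6.1, suppose that $f_k/f_l$ is nondecreasing whenever $\mu(k)>\mu(l)$. Then $U(k)>0$ for every good type $k$.*

PROOF: For $k$ good and $j$ bad, $\{f_k>f_j\}$ is an upper set of rewards with positive measure. These finitely many sets are nested, so their intersection has positive measure. On it (6.1) fails. The graph is therefore complete. *Q.E.D.*

Now let the types form a separable metric space, with jointly measurable densities $f_\theta$ and a prior $\pi$ of full support. Consider two conditions.

(C1) For each $\varepsilon>0$, every type has a neighborhood in which the Kullback–Leibler divergence between any two types is at most $\varepsilon$.

(C2) For every good $\theta$, some bounded measurable $g$ satisfies $E_\theta g(X_1)>\sup\{E_\vartheta g(X_1):\mu(\vartheta)\le\xi\}$.

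Condition (C2) is automatic if rewards are bounded below: take $g(x)=\min\{x,C\}$ with $C$ large. It also holds for normal types, with $g(x)=1\{x>\xi\}$.

THEOREM 6.2: *Under* (C1) *and* (C2), *if the good types form a connected set, then $U(\theta)>0$ for every good $\theta$.*

This covers Dirichlet priors on the interior of a finite simplex, and normal rewards with unknown mean and variance under any prior of full support satisfying (2.1).

## 7. CONCLUSION

The survival theorem holds for arbitrary priors, and its quantitative form has an exact constant. That form withstands a switching cost precisely when $\delta\le1/\sqrt2$.

For mere positivity of the survival probability, our answer is incomplete. Positivity holds at every optimal entry when $\delta\le1/\sqrt2\approx.707$, and can fail when $\delta>(2+\sqrt2)/4\approx.854$. We do not know what happens in between. We have also not treated costs that vary across arms, or the converse in Theorem 6.1 when likelihood ratios are unbounded.

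## APPENDIX I

*Proof of Lemma 3.1*

Write $q_n=q_n(\lambda)$. By (3.3), $E|q_n|$ is bounded in $n$. Since the other arms are independent of this one, (3.1) gives

$$E[D_n(\mu-\lambda)]=E[D_nq_n]-\delta E[D_nq_{n+1}^+].$$

Multiplying by $\delta^n$ and summing,

$$L=E[D_0]\,q_0-\sum_{n\ge1}\delta^nE\big[(D_{n-1}-D_n)q_n^++D_nq_n^-\big].$$

Recall that $q_n>0$ for $1\le n<\tau$, and that $q_\tau\le0$ if $\tau<\infty$. Each bracket is therefore nonnegative in cases (i) and (iii), and nonpositive in case (ii). Each is zero when $D_n=1\{n<\tau\}$. *Q.E.D.*

## APPENDIX II

*Proof of Theorem 4.1*

*Step 0: Notation.* When $c=0$ the incumbent is irrelevant. We may thus assume that $i$ is the incumbent in part (i), and is not in part (ii). For a real $\lambda$, put

$$\xi=\lambda+(1-\delta)c,\qquad u_j=q^j(\lambda)-c\quad(j\ne i).$$

Count dates from the given position, and fix a strategy $\sigma$ that begins with an entry. Let $T^j_n\le\infty$ be the date of its $(n+1)$th play of arm $j$. Then $T_n^j-n$ is nondecreasing in $n$, and $T_n^j$ is determined by the first $n$ rewards of $j$ and the rewards of the other arms. The finite dates among the $T_0^j$ are distinct. So, on a path where only arm $i$ is played before date $t$,

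$$\sum_{j\ne i}\delta^{T_0^j}u_j^+\le\delta^t\Psi(\lambda). \tag{II.1}$$

A *run* is a maximal interval of dates $[a,b)$, with $b\le\infty$, on which $\sigma$ plays one arm. As in Banks and Sundaram (1994), the cost of a run can be moved from its start to its end:

$$\sum_{a\le t<b}\delta^t(\mu-\lambda)-c\delta^a=\sum_{a\le t<b}\delta^t(\mu-\xi)-c\delta^b. \tag{II.2}$$

In each part we *mark* the plays of certain arms up to a stopping time of the arm concerned. The strategy $\sigma'$ makes all marked plays first, one arm at a time. If this phase ends, it makes the unmarked plays of $\sigma$ in their original order. This is feasible because the outcomes of the marked plays are known by then.

Let $M_t\le\infty$ be the number of marked plays that $\sigma$ has not made before date $t$. An unmarked play at date $t$ is moved to date $t+M_t$. Put $h_t=1-\delta^{M_t}$ and $h_\infty=0$. Then $h_t$ is nonincreasing, and $h_{t+1}=h_t$ if the play at date $t$ is unmarked. For an arm $j\ne i$ with no marked plays, apply Lemma 3.1(i) with $D_n=\delta^{T_n^j-n}h_{T_n^j}$ and discard all entry costs but the first. This gives

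$$E\sum_{t:\,i_t=j}\delta^th_t\big(\mu^j-\lambda-c\,1\{i_{t-1}\ne j\}\big)\le E\big[\delta^{T_0^j}h_{T_0^j}\big]u_j. \tag{II.3}$$

*Step 1: Part* (i). Take $\lambda$ to be the minimum in (4.2), so that $\Psi(\lambda)=c$ and $\xi=\xi^i\le\gamma^i$. Let $\sigma$ begin with an arm other than $i$, and mark the first $\tau=\tau^i(\xi)$ plays of $i$. Subtract $\xi$ from all rewards, which changes every payoff by the same amount.

The unmarked plays of $i$ do not move. By Lemma 3.1(ii) at the level $\xi$, with $D_n=(1-\delta^{T_n^i-n})1\{n<\tau\}$, advancing the marked plays gains at least $(1-\delta)q^i(\xi)$.

Each entry of $\sigma'$ is the first unmarked play of some run of $\sigma$. If the run starts at date $a$, that play is made by $\sigma'$ at date $a+M_a$, whether the run is on $i$ or on another arm. The saving in entry costs is therefore at least $cE\sum_a\delta^ah_a$, summed over the starting dates of all runs. These dates include 0. They also include the endpoint $b$ of each finite run $[a,b)$ on an arm $j\ne i$, for which $h_b=h_a$. Hence

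$$W(\sigma')-W(\sigma)\ge(1-\delta)q^i(\xi)+cEh_0-\sum_{j\ne i}E\sum_{\text{runs }[a,b)\text{ of }j}h_a\Big[\sum_{a\le t<b}\delta^t(\mu^j-\xi)-c\delta^b\Big].$$

By (II.2), (II.3), and (II.1) with $t=0$, the sum over $j$ is at most $\Psi(\lambda)Eh_0=cEh_0$. So $\sigma'$, which begins with $i$, improves on $\sigma$ by at least $(1-\delta)q^i(\xi)$. This margin does not depend on $\sigma$. It is nonnegative, and is positive if $\gamma^i>\xi$. Part (i) follows.

*Step 2: An inequality for part* (ii). Let $\lambda$ be any number with $\Psi(\lambda)>0$ and $\gamma^i<\xi$. Let $\sigma$ begin with $i$, let $[0,\rho)$ be its first run, and put $d=E\delta^\rho\le\delta$.

The set $J=\{j\ne i:u_j>0\}$ has $k$ elements, where $1\le k\le\infty$. List them as $j_1,j_2,\ldots$, in decreasing order of $u_j$ if $k<\infty$. Mark the first $\tau^j(\lambda)$ plays of each $j\in J$, and let $\sigma'$ visit these arms in the order listed. Put

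$$e_r=E\delta^{\tau^{j_r}(\lambda)}\le\delta,\qquad e=\prod_re_r=E\delta^{M_0}\le\delta.$$

The variables $\rho$ and $M_0$ are independent, since $\rho$ depends only on arm $i$.

Subtract $\lambda$ from all rewards, and write $y_t=\mu^{i_t}-\lambda-c\,1\{i_t\ne i_{t-1}\}$ for the net reward of $\sigma$. By Lemma 3.1(ii) and independence, the first phase of $\sigma'$ earns, net of costs, at least

$$N=\sum_re_1\cdots e_{r-1}\,u_{j_r}\ge0.$$

An unmarked play is an entry for $\sigma'$ only if it is an entry for $\sigma$, or is the first unmarked play of an arm in $J$. There are at most $k$ plays of the latter kind, and $\sigma'$ makes them at distinct dates no earlier than $M_0+\rho$. Therefore

$$W(\sigma')-W(\sigma)\ge N-cde\sum_{0\le r<k}\delta^r-E\sum_{t\text{ marked}}\delta^ty_t-E\sum_{t\text{ unmarked}}\delta^th_ty_t.$$

We bound the last two sums arm by arm.

(a) For $j\in J$, apply Lemma 3.1(i) with $D_n=\delta^{T_n^j-n}1\{n<\tau^j(\lambda)\}$. The first play of $j$ is an entry, so its marked plays contribute at most $E[\delta^{T_0^j}]u_j$. By (II.1), all marked plays together contribute at most $d\Psi(\lambda)$.

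(b) The unmarked plays of $j\in J$ contribute at most zero, by Lemma 3.1(iii) with $D_n=\delta^{T_n^j-n}h_{T_n^j}1\{n\ge\tau^j(\lambda)\}$. These are weights because, for $n\ge\tau^j(\lambda)$, the count $M_{T_n^j}$ involves only marked plays of other arms.

(c) An arm outside $J\cup\{i\}$ contributes at most zero, by (II.3).

(d) For arm $i$, the factor $h_t$ is constant on each run. Apply (II.2), keep only the cost at the end of the first run, and use Lemma 3.1(i) at the level $\xi$. The contribution is at most $E[h_0]q^i(\xi)-cE[h_0\delta^\rho]=(1-e)(q^i(\xi)-cd)$.

Since $1-e\ge1-\delta$ and $-q^i(\xi)\ge\xi-\gamma^i$, these bounds give

$$W(\sigma')-W(\sigma)\ge(1-\delta)(\xi-\gamma^i)-d\big(\Psi(\lambda)-c\big)+\Big[N-cde\Big(1+\sum_{0\le r<k}\delta^r\Big)\Big]. \tag{II.4}$$

*Step 3: Part* (ii). Suppose that $\gamma^i<\xi^i$. It suffices to bound (II.4) below by a positive number independent of $\sigma$.

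If $c=0$, the right side of (II.4) is at least $(1-\delta)(\lambda-\gamma^i)-\Psi(\lambda)$. This is positive for $\lambda$ slightly below $\xi^i=\gamma^*$, because $\Psi(\gamma^*)=0$.

If $c>0$ and $\delta\le1/\sqrt2$, take $\lambda$ to be the minimum in (4.2), so that $\Psi(\lambda)=c$ and $\xi=\xi^i$. We need only show that the bracket in (II.4) is nonnegative. This is clear if $e=0$. Otherwise $k<\infty$ and $\delta>0$, and $e_1\cdots e_{r-1}\ge e\,\delta^{r-1-k}$. Hence

$$N\ge e\delta^{-k}\sum_{r=1}^k\delta^{r-1}u_{j_r}=e\delta^{-k}\Psi(\lambda)=ce\delta^{-k}.$$

As $d\le\delta$, it remains to verify (4.3). For $k=1$ its left side is $2\delta^2\le1$. Raising $k$ by one multiplies the left side by at most $\delta(1+\delta/2)<1$. *Q.E.D.*

## APPENDIX III

*Proof of Theorem 5.1*

By Theorem 4.1(ii), $\gamma\ge\xi^i$. By Theorem 4.1(i), the arm survives on $A'=\{\gamma_n\ge\gamma\text{ for all }n\}$, and survives strictly on $A$.

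*Step 1: Inequality* (5.2). Let $\tau=\tau(\gamma)$, so that $A=\{\tau=\infty\}$. Put

$$G=E[(\mu-\gamma)1_A],\qquad \ell_n=E[(\gamma-\mu)1\{\tau=n\}]=E[(\gamma-m_n)1\{\tau=n\}].$$

On $\{\tau=n\}$ we have $m_n\le\gamma_n\le\gamma$, so $\ell_n\ge0$. Since $q(\gamma)=0$, Lemma 3.1(ii) gives $E[(1-\delta^\tau)(\mu-\gamma)]=0$. It follows that

$$\gamma-m=\sum_{n\ge1}\delta^n\ell_n,\qquad G=m-\gamma+\sum_{n\ge1}\ell_n=\sum_{n\ge1}(1-\delta^n)\ell_n. \tag{III.1}$$

Now (5.2) follows from $\delta(1-\delta^n)\ge(1-\delta)\delta^n$.

*Step 2: Parts* (i) *and* (ii). If $\mu$ is almost surely constant, so is the index, and $P(A')=1$. Otherwise, since $m_n\to\mu$ in $L^1$, there is an $n$ with $E(m_n-m)^+=E(m_n-m)^->0$.

Let $\delta>0$. Playing $n$ times, and then forever if $m_n>m$, shows that $q(m)>0$. Thus $\gamma>m$, and $G>0$ by (5.2). In particular $P(A)>0$.

Let $\delta=0$, so that the index is the posterior mean. The time $\tau'=\inf\{n:m_n<m\}$ is finite with positive probability. Hence

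$$E[(\mu-m)1_{A'}]=E[(m-m_{\tau'})1\{\tau'<\infty\}]>0.$$

In both cases we have shown that

$$P(A'\cap\{\mu>\gamma\})>0\quad\text{if }\mu\text{ is not almost surely constant}. \tag{III.2}$$

*Step 3: Part* (iii). Put $\kappa=1-\delta+\delta m$. Since $0\le X_1\le1$ and $E[X_1m_1]=E[X_1\mu]=E\mu^2$,

$$E(m_1-\gamma)^+\ge E[X_1(m_1-\gamma)]=v-m(\gamma-m).$$

By (3.1) and (3.3), $0=q(\gamma)\ge m-\gamma+\delta E(m_1-\gamma)^+/(1-\delta)$. Together these give $\gamma-m\ge\delta v/\kappa$, which is (5.3).

If $\delta>0$, then (5.2) yields $G\ge(1-\delta)v/\kappa$. If $\delta=0$, the same bound follows from (III.1), because $G\ge\ell_1=E(m_1-m)^+\ge v$. On the other hand, $G\le(1-\gamma)P(A)\le(1-z)P(A)$. Therefore

$$P(A)\ge\frac{(1-\delta)v}{\kappa(1-z)}=s(m,v,\delta).$$

The denominator lies in $(0,1]$, which gives the second inequality in (5.1). *Q.E.D.*

## APPENDIX IV

*IV.1. Proof of Theorem 6.1*

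If there is no bad type, the graph is complete and $m_n>\xi$ always, so both parts hold. Assume that there is a bad type. Let $p_n$ be the posterior, and for each good type $a$ put

$$L_n^a=\min_{j\text{ bad}}\log\big(p_n(a)/p_n(j)\big).$$

By (3.3) there is a constant $b>0$, independent of the prior, with two properties. If $L_n^a\ge b$ for some good $a$, then $\gamma_n>\xi$. If $L_n^a\le-b$ for all good $a$, then $\gamma_n<\xi$.

Under $P_a$, the partial sums of $\log(f_a/f_j)(X_t)$ form random walks with positive, possibly infinite, drift. So $L_n^a\to\infty$ almost surely. There is also a constant $C_0\ge0$ such that, for each good $a$, these walks all stay above $-C_0$ with positive $P_a$-probability.

*Part* (i). Some type has $U>0$ by Appendix III, and no bad type does. It remains to show that $U(k)>0$ implies $U(l)>0$ when $k$ and $l$ are joined.

Consider the random vector with coordinates $\log(f_a/f_j)(X_1)$, for $a\in\{k,l\}$ and $j$ bad. Its support $\Sigma$ is the same under all types. Suppose that the convex hull of $\Sigma$ missed the open positive orthant. The separation theorem would then give a probability vector $y$ with $y\cdot x\le0$ for all $x\in\Sigma$. The two marginals of $y$ would satisfy (6.1), a contradiction.

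Some convex combination of points of $\Sigma$ is therefore strictly positive, and its coefficients may be taken rational. Clear denominators and take small neighborhoods of these points. We obtain a set $\mathcal H$ of reward strings of a fixed length, with positive probability under every type, and constants $\varepsilon,C_1>0$. Along a string in $\mathcal H$, each coordinate has partial sums at least $-C_1$ and total at least $\varepsilon$.

Since $U(k)>0$, there are $n$ and $C_2$ for which the event

$$\{\gamma_t\ge\xi\text{ for }t\le n,\quad L_n^k\ge b+C_1,\quad L_n^l\ge-C_2\}$$

has positive probability under $P_k$, and hence under $P_l$. Follow it by $r$ strings from $\mathcal H$, where $r\varepsilon\ge b+C_0+C_2$. Throughout these strings $L^k\ge b$, and at their end $L^l\ge b+C_0$. With positive $P_l$-probability, $L^l\ge b$ from then on. Thus $U(l)>0$.

*Part* (ii). Let $K$ be a nonempty union of components, and $K'$ the set of remaining good types. Choose prior masses proportional to $1$ on $K$, to $\beta=\exp(-b-C_0)$ on the bad types, and to $\eta>0$ on $K'$. For any $\eta$ we have $\gamma>\xi$, and $U(k)>0$ for all $k\in K$.

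Each pair $k\in K$, $l\in K'$ satisfies (6.1) with some $\alpha<1$. Indeed, $\alpha=1$ would give $f_k\le\sum_jw_jf_j$, hence equality, and $k$ would be bad. Multiplying (6.1) over the observations gives, almost surely for all $n$,

$$\min\{L_n^k,L_n^l\}\le\alpha L_n^k+(1-\alpha)L_n^l\le(1-\alpha)\log\eta-\log\beta.$$

Let $\Lambda$ bound all log likelihood ratios in absolute value. Take $\eta$ so small that these right sides, and the initial values $L_0^l$ for $l\in K'$, are at most $-b-\Lambda$.

If the true type is in $K'$, there is almost surely a first $n$ with $\max_{l\in K'}L_n^l>-b-\Lambda$. At that date the maximum is at most $-b$, and the last display forces $L_n^k\le-b$ for every $k\in K$. So $\gamma_n<\xi$, and $U=0$ on $K'$. *Q.E.D.*

*IV.2. Proof of Theorem 6.2*

We adapt the testing argument of Schwartz (1965) to rewards whose distribution changes once. Let $B=\{\vartheta:\mu(\vartheta)\le\xi\}$. If $B$ is empty, $m_n>\xi$ always and there is nothing to prove.

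Fix a good type $\theta_0$. By (C2) there are $g$ with values in $[0,1]$, a number $a$, and $\varepsilon>0$ such that $E_\vartheta g\le a$ on $B$ and $E_{\theta_0}g\ge a+3\varepsilon$. By (C1), choose an open neighborhood $O$ of $\theta_0$ in which all divergences are at most $\varepsilon^2/2$. Pinsker's inequality gives $E_\theta g\ge a+2\varepsilon$ on $O$, so all types in $O$ are good. We claim that $U(\theta)>0$ implies $U(\theta')>0$ for $\theta,\theta'\in O$.

Let $Q_n$ be the law of independent rewards with $X_t$ drawn from $\theta_t$, where $\theta_t=\theta$ for $1\le t\le n$ and $\theta_t=\theta'$ for $t>n$. Define

$$R_t(\vartheta)=\prod_{r=1}^t\frac{f_\vartheta(X_r)}{f_{\theta_r}(X_r)},\qquad I_t=\int_O(\mu-\xi)R_t\,d\pi,\qquad J_t=\int_B(\xi-\mu)R_t\,d\pi.$$

By Bayes' rule, $I_t>J_t$ implies $\gamma_t\ge m_t>\xi$.

Let $C=\int_O(\mu-\xi)\,d\pi>0$, and let $\pi'$ be the probability measure $C^{-1}(\mu-\xi)\,d\pi$ on $O$. Jensen's inequality gives

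$$I_t\ge C\exp\Big(-\sum_{r=1}^tY_r\Big),\qquad Y_r=\int\log\frac{f_{\theta_r}(X_r)}{f_\vartheta(X_r)}\,d\pi'(\vartheta).$$

Under $Q_n$, each $Y_r$ is integrable with mean at most $\varepsilon^2/2$. Let $F_n$ be the event that, for all $t\ge n$,

$$\sum_{r=1}^t(\varepsilon^2-Y_r)\ge0\qquad\text{and}\qquad\sum_{r=1}^t\big(g(X_r)-a-\varepsilon\big)\ge0.$$

By the law of large numbers, both sums at $t=n$ tend to infinity in probability as $n\to\infty$. Their subsequent increments form random walks with positive drift, whose infima are finite and have laws independent of $n$. Hence $Q_n(F_n)\to1$.

For $\vartheta\in B$, Hoeffding's inequality gives $P_\vartheta\big(\sum_{r\le t}g(X_r)\ge t(a+\varepsilon)\big)\le e^{-2t\varepsilon^2}$. By a change of measure and Markov's inequality, for $t\ge n$,

$$Q_n\big(F_n\cap\{J_t\ge Ce^{-t\varepsilon^2}\}\big)\le C^{-1}E|\mu-\xi|\,e^{-t\varepsilon^2}.$$

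These bounds are summable, and $I_t\ge Ce^{-t\varepsilon^2}$ on $F_n$. So $Q_n(\gamma_t>\xi\text{ for all }t\ge n)\to1$. Also $Q_n(\gamma_t\ge\xi\text{ for all }t\le n)\ge U(\theta)>0$. For large $n$, the index thus stays at or above $\xi$ forever with positive $Q_n$-probability. The divergence of $\theta$ from $\theta'$ is finite, so $Q_n$ is absolutely continuous with respect to $P_{\theta'}$. This proves the claim.

The indicator of $\{U>0\}$ is therefore locally constant on the good types, and by connectedness it is constant there. It remains to find one good type with $U>0$. If $\mu$ is not almost surely constant, (III.2) supplies one. If it is constant, then $\pi(O)>0$ shows that the constant exceeds $\xi$, and almost every type is good and has $U=1$. *Q.E.D.*
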